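\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Contraction Thresholds for Localized Fixed-point Equations and Semismooth Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alphonse, Christof, Hinterm\"uller, and Papadopoulos introduced a semismooth Newton method that detects and computes the fixed point of a map in a set $B$ on which the map is a $\gamma$-contraction. The map need not leave $B$ invariant. Their result allows every $\gamma<1$, but $B$ has to be convex and the space has to be Hilbert. We determine what remains true without these two hypotheses. Every nonempty closed subset of a Banach space has a threshold in $[1/2,1]$. For $\gamma$ below it, a safeguarded Newton method detects solvability and converges $q$-superlinearly to the solution, provided that the map has a Newton derivative bounded by $\gamma$. For $\gamma$ above it, no deterministic method can guarantee to halve the error with a bounded number of evaluations of the map and its derivatives. The threshold is $1/\sqrt2$ for a spherical shell in an infinite-dimensional Hilbert space. For balls in $L^p$ and $W_0^{1,p}$, $1\le p<\infty$, it is the reciprocal of Franchetti's constant, hence less than one unless $p=2$. Above this value, even randomized methods need exponentially many evaluations in the dimension of a finite element space. In the Sobolev spaces, the hard instances can be realized as obstacle-type quasi-variational inequalities with specially constructed smooth obstacle maps. For balls in $L^1$, we also find the exact minimax error of deterministic methods for every number of evaluations.
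\end{abstract}

\section{Introduction}

We study the localized fixed-point problem
\begin{equation}\label{eq:F}\tag{F$_B$}
\text{Find } \bar x\in B \text{ with } \bar x=H(\bar x), \text{ or report that there is none.}
\end{equation}
Here, $B$ is a nonempty closed subset of a real Banach space $X$, and $H\colon X\to X$ satisfies
\begin{equation}\label{eq:contr}
\|H(x)-H(y)\|\le\gamma\|x-y\|\qquad\forall x,y\in B
\end{equation}
for some $\gamma\in(0,1)$. Nothing is assumed outside $B$, and $H(B)\subset B$ may fail. Such problems arise from quasi-variational inequalities (QVIs) like
\begin{equation}\label{eq:Q}\tag{Q}
u\in H_0^1(\Omega),\quad u\le\Phi(u),\quad \langle-\Delta u-f,v-u\rangle\ge0\quad\forall v\in H_0^1(\Omega),\ v\le\Phi(u).
\end{equation}
If $S$ maps an obstacle to the solution of the corresponding obstacle problem, then \eqref{eq:Q} reads $u=S(\Phi(u))$. A QVI can have several solutions. In that case, \eqref{eq:contr} can only hold on a part of the space, and one would like to know whether this part contains a solution.

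Alphonse, Christof, Hinterm\"uller, and Papadopoulos \cite[Theorems 2.4, 2.8]{ACHP} solve \eqref{eq:F} for convex $B$ in a Hilbert space. They apply a globalized semismooth Newton method to $H\circ P_B$, where $P_B$ is the metric projection. Under suitable Newton differentiability assumptions, the convergence is global and $q$-superlinear for every $\gamma<1$. Moreover, the number of steps needed to reduce the residue by a given factor is bounded independently of $H$. In \cite[Remarks 2.6, 2.10]{ACHP}, they observe that their argument requires a smaller $\gamma$ in Banach spaces, where projections can expand distances. This leaves open whether another algorithm could avoid the loss. We show that none can, and we compute the loss.

The geometric constants involved are classical. In dimension three or more, the radial projection is nonexpansive only in Hilbert spaces \cite{FK}, and its Lipschitz constant in $L^p$ was determined by Franchetti \cite{Fr}; see also \cite{Sm,SS}. These results give sufficient conditions for one particular iteration to converge. Bounds that hold for all algorithms belong to complexity theory \cite{NY,Si}. For contractions of a space or a set into itself, Park and Ryu \cite{PR} found an exactly optimal method in Hilbert spaces, Bravo, Cominetti, and Lee \cite{BCL} found the optimal Halpern iteration in normed spaces, and Jang and Ryu \cite{JR} showed that higher derivatives give no acceleration in the worst case. For $\ell_p$-contractions of the cube into itself, polynomially many queries suffice even if $\gamma$ is exponentially close to one \cite{CLY,HLSW}. Lower bounds for $\ell_p$-nonexpansive maps are given in \cite{WC}, and the exponential lower bound of \cite{HPV} concerns maps that are not contractive. For a self-map with fixed $\gamma<1$, Banach's iteration rules out any growth of the query count with the dimension. We find that, without invariance, exponential growth occurs for fixed $\gamma<1$ and fixed accuracy. We are not aware of an earlier lower bound of this kind.

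\subsection{Main results}

The results are expressed through a covering constant $\Lambda(B)\in[1,2]$ and Franchetti's constant $C_p$; see Definition~\ref{def:Lambda} and \eqref{eq:Cp}.
\begin{itemize}
\item Theorems~\ref{th:newton} and~\ref{th:lower} identify $1/\Lambda(B)$ as the threshold for every $X$ and $B$. If $\gamma\Lambda(B)<1$ and $H$ has a Newton derivative bounded by $\gamma$ on $B$, then a safeguarded Newton method solves \eqref{eq:F} with a uniform iteration bound for solvable problems and $q$-superlinear speed. If $\gamma\Lambda(B)>1$, then no deterministic method can halve the error or decide solvability with a number of queries that is independent of $H$ and the starting point.

\item Theorems~\ref{th:exp} and~\ref{th:Lp} concern the unit ball of $L^p(\Omega)$ or $W_0^{1,p}(\Omega)$, $1\le p<\infty$. Every tolerance can be reached on all solvable problems with a bounded number of queries if and only if $\gamma\le1/C_p$. For larger $\gamma$, randomized methods need exponentially many queries in the dimension of a piecewise linear finite element space, even for $C^\infty$-maps.

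\item Theorem~\ref{th:exact} gives the exact worst-case error of the best deterministic method on balls in $L^1(\Omega)$ and $W_0^{1,1}(\Omega)$. On the unit ball, the error after $N$ queries is of order $(2\gamma)^N$ for $\gamma<1/2$, equals $2/(N+2)$ for $\gamma=1/2$, and tends to $2-1/\gamma$ for $\gamma>1/2$.

\item Theorem~\ref{th:QVI} realizes the hard instances as QVIs \eqref{eq:Q}, for the unit ball of $W_0^{1,p}(\Omega)$ with $\gamma>1/C_p$ and for a shell in $H_0^1(\Omega)$ with $\gamma>1/\sqrt2$.
\end{itemize}
These are worst-case results: the hard instances depend on the query budget or the dimension. For general sets $B$, we do not decide the borderline case $\gamma\Lambda(B)=1$.

\subsection{Notation and basic concepts}

We write $\|\cdot\|$ for the norm of $X$ and for operator norms, and $B_r(c)$ for the closed ball with radius $r$ and center $c$. Throughout, $B\subset X$ is nonempty and closed and $\gamma\in(0,1)$. An \emph{instance} is a map $H\colon X\to X$ with \eqref{eq:contr}. Its residue $R:=\Id-H$ satisfies
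\begin{equation}\label{eq:R}
(1-\gamma)\|x-y\|\le\|R(x)-R(y)\|\le(1+\gamma)\|x-y\|\qquad\forall x,y\in B.
\end{equation}
An instance is \emph{solvable} if it has a fixed point $\bar x\in B$, which is then unique in $B$. It is \emph{smooth} if it is of class $C^\infty$ and $\|H'(x)\|\le\gamma$ on $B$. A \emph{Newton derivative} of $H$ on $B$ is a map $G_H\colon B\to\mathcal L(X,X)$ such that, for every $x\in B$,
\[
\|H(y)-H(x)-G_H(y)(y-x)\|=o(\|y-x\|)\quad\text{as } B\ni y\to x.
\]
With $G_H=H'$, smooth instances meet all conditions imposed on $H$ in \cite[Assumption 2.5]{ACHP}.

We use the local oracle model of \cite{NY}. A \emph{method with $N$ queries} is a deterministic rule that knows $X$, $B$, $\gamma$, and possibly a starting point. It chooses $N$ points of $X$ adaptively and receives the germ of $H$ at each of them, in particular the value and all existing derivatives. It then returns a point $x^*\in B$ and, if required, a verdict on solvability. Queries outside $B$ are allowed, and all other computations are free. After an arbitrary extension, we may assume that the rule is defined for all maps $H$. A \emph{randomized method} is a random choice of such a rule, subject to the usual measurability requirement.

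For $1\le p<\infty$, let
\begin{equation}\label{eq:Cp}
C_p:=\sup\frac{\|\xi-\E\xi\|_p}{\|\xi\|_p},
\end{equation}
where $\xi$ ranges over all real random variables with $0<\|\xi\|_p:=(\E|\xi|^p)^{1/p}<\infty$. It is known \cite{Fr}, \cite[\S1]{SS} that $C_1=2$ and
\[
C_p=\max_{0<\alpha<1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{\frac1p}\big(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\big)^{1-\frac1p}\quad\text{for }p>1.
\]
Thus $C_p=1$ only for $p=2$. For example, $1/C_3\approx0.913$ and $1/C_4\approx0.825$.

Finally, $\Omega\subset\R^d$ is nonempty, open, and bounded, and $W_0^{1,p}(\Omega)$ carries the norm $\||\nabla u|\|_{L^p(\Omega)}$ with the Euclidean length $|\cdot|$. By $E_p^n$ we denote $\R^n$ with the norm $|y|_p:=(\frac1n\sum_j|y(j)|^p)^{1/p}$. We set $\one:=(1,\dots,1)$ and $t^+:=\max(t,0)$.

\section{Localized fixed-point problems in Banach spaces}

\subsection{The covering constant}

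If $x\in B$ is close to $\bar x$, then evaluating $H(x)$ confines $\bar x$ to a smaller ball. The center of that ball may lie outside $B$, where \eqref{eq:contr} gives no information. The following constant measures the cost of returning to $B$.

\begin{definition}[Covering constant]\label{def:Lambda}
We denote by $\Lambda(B)$ the infimum of all $\lambda\ge1$ for which there is an $m\in\N$ such that, for all $c\in X$ and $r>0$, the set $B\cap B_r(c)$ is covered by $m$ closed balls of radius $\lambda r$ with centers in $B$.
\end{definition}

\begin{lemma}[Bounds for $\Lambda$]\label{lem:Lambda}
One always has $1\le\Lambda(B)\le2$. If $X$ is Hilbert, then $\Lambda(B)\le\sqrt2$, and $\Lambda(B)=1$ for convex $B$. If $X$ is Hilbert and infinite-dimensional, then the shell $B=\{x\mid1\le\|x\|\le2\}$ satisfies $\Lambda(B)=\sqrt2$.
\end{lemma}

\begin{proof}
For $\lambda=2$, any point of $B\cap B_r(c)$ is a suitable center. Let $X$ be Hilbert. For convex $B$, the center $P_B(c)$ works with $\lambda=1$. For general $B$ and $\lambda>\sqrt2$, we use the standard packing bound. If $x_1,\dots,x_m\in B\cap B_r(c)$ have mutual distances larger than $\lambda r$, then
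\[
m(m-1)\lambda^2r^2\le\sum_{i,j}\|x_i-x_j\|^2\le2m\sum_i\|x_i-c\|^2\le2m^2r^2,
\]
so $m\le\lambda^2/(\lambda^2-2)$. A maximal family of this kind yields the cover. For the shell, take $c=0$ and $r=1$. Given finitely many centers in $B$, a unit vector orthogonal to all of them has distance at least $\sqrt2$ from each.
\end{proof}

\subsection{Global $q$-superlinear convergence below the threshold}

We first construct a substitute for the Banach step.

\begin{lemma}[Halving the residue]\label{lem:halve}
Let $\gamma\Lambda(B)<1$. There are $N\in\N$ and a method with $N$ queries that uses only values of $H$ on $B$ and, for every solvable instance and every starting point $x\in B$, returns a point $T_H(x)\in B$ with $\|R(T_H(x))\|\le\frac12\|R(x)\|$.
\end{lemma}

\begin{proof}
Choose $\lambda$ and $m$ as in Definition~\ref{def:Lambda} with $\gamma\lambda<1$, and $k$ with $(\gamma\lambda)^k\frac{1+\gamma}{1-\gamma}\le\frac12$. If $R(x)=0$, return $x$. Otherwise, put $r_j:=(\gamma\lambda)^j\|R(x)\|/(1-\gamma)$ and $M_0:=\{x\}$. Let $M_{j+1}$ consist of the centers of the covers of $B\cap B_{\gamma r_j}(H(y))$, $y\in M_j$. Return an element of $M_k$ with the smallest residue. This takes at most $1+m+\dots+m^k$ queries.

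By \eqref{eq:R}, $\|x-\bar x\|\le r_0$. If $y\in M_j$ and $\|y-\bar x\|\le r_j$, then $\bar x\in B\cap B_{\gamma r_j}(H(y))$, so some point of $M_{j+1}$ is within $r_{j+1}$ of $\bar x$. By induction and \eqref{eq:R}, some point of $M_k$ has residue at most $(1+\gamma)r_k\le\frac12\|R(x)\|$.
\end{proof}

\begin{assumption}[Subcritical setting]\label{ass:sub}~
\begin{enumerate}
\item $H$ is an instance and $\gamma\Lambda(B)<1$;
\item $H$ has a Newton derivative $G_H$ on $B$ with $\sup_B\|G_H\|\le\gamma$, and $G_R:=\Id-G_H$.
\end{enumerate}
\end{assumption}

Since $B$ is closed, there is a map $\pi\colon X\to B$ with $\|\pi(y)-y\|\le2\operatorname{dist}(y,B)$. It satisfies $\|\pi(y)-z\|\le3\|y-z\|$ for all $z\in B$. Algorithm~\ref{alg} follows \cite[Algorithm 2]{ACHP}, but applies $\pi$ to the Newton iterate instead of inserting a projection into the equation. Hence $\pi$ does not even have to be continuous.

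\begin{algorithm}[ht]
\caption{Safeguarded inexact semismooth Newton method for \eqref{eq:F}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in B$ and $\{\nu_i\}\subset[0,\infty)$ with $\nu_i\to0$.
\For{$i=0,1,2,\dots$}
\State If $R(x_i)=0$, return $x_i$.
\State Set $x_B:=T_H(x_i)$. If $\|R(x_B)\|>\frac12\|R(x_i)\|$, return ``no solution in $B$''.
\State Find $s_i$ with $\|R(x_i)+G_R(x_i)s_i\|\le\nu_i\|R(x_i)\|$ and set $x_N:=\pi(x_i+s_i)$.
\State Let $x_{i+1}$ be an element of $\{x_B,x_N\}$ with the smallest residue.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence below the threshold]\label{th:newton}
Let Assumption~\ref{ass:sub} hold and let $x_0\in B$.
\begin{enumerate}
\item If $H$ is solvable, then $\|R(x_i)\|\le2^{-i}\|R(x_0)\|$, and Algorithm~\ref{alg} either returns $\bar x$ or converges $q$-superlinearly to $\bar x$.
\item Otherwise, it returns ``no solution in $B$'' after finitely many steps.
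\end{enumerate}
\end{theorem}

\begin{proof}
Neumann's series gives $\|G_R(x_i)^{-1}\|\le(1-\gamma)^{-1}$, so $s_i$ exists. Every completed iteration at least halves the residue. An infinite sequence of iterates is therefore Cauchy by \eqref{eq:R}, and its limit is a fixed point in $B$. This proves ii). In the solvable case, Lemma~\ref{lem:halve} excludes a negative verdict. If the algorithm does not stop, then $x_i\to\bar x$ and
\[
(1-\gamma)\|x_i+s_i-\bar x\|\le\|R(x_i)-G_R(x_i)(x_i-\bar x)\|+\nu_i\|R(x_i)\|=o(\|x_i-\bar x\|).
\]
It remains to note that $(1-\gamma)\|x_{i+1}-\bar x\|\le\|R(x_N)\|\le3(1+\gamma)\|x_i+s_i-\bar x\|$.
\end{proof}

\subsection{A lower bound above the threshold}

Above the threshold, a solvable instance can imitate a constant map.

\begin{theorem}[Failure of all methods]\label{th:lower}
Let $\gamma\Lambda(B)>1$ and $N\in\N$. There are $x_0\in B$ and $c\in X\setminus B$ such that, for every method with $N$ queries and starting point $x_0$, some solvable instance $H$ has the following properties:
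\begin{enumerate}
\item The method receives the same answers for $H$ as for the unsolvable instance $H_0\equiv c$.
\item Its output satisfies $\|x^*-\bar x\|>\frac12\|x_0-\bar x\|$ and $\|R(x^*)\|>(1-\gamma)\|R(x_0)\|$.
\item If $B$ is convex or $X$ is Hilbert, then $H$ is smooth.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda\in(1/\gamma,\Lambda(B))$. There are $c$ and $r$ such that $B\cap B_r(c)$ is not covered by $N+2$ balls of radius $\lambda r$ with centers in $B$. As $\lambda>1$, we have $c\notin B$. Pick $x_0\in B\cap B_r(c)$ and run the method on $H_0$. Let $Y$ consist of $x_0$, the queries, and the output $x^*$. Then there is a point $z\in B\cap B_r(c)$ with $\|y-z\|>\lambda r$ for all $y\in Y\cap B$.

For these $y$, choose $\ell_y\in X^*$ with $\|\ell_y\|=1$ and $\ell_y(y-z)=\|y-z\|$, and put
\[
h(x):=\varepsilon\ln\sum_{y\in Y\cap B}\exp\big(\ell_y(x-z)/\varepsilon\big).
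\]
This function is $C^\infty$ and $1$-Lipschitz, and $h>\lambda r$ on $Y\cap B$. For small $\varepsilon>0$, we have $h(z)\le\varepsilon\ln(N+2)<\lambda r-r/\gamma$. Hence there is a $\chi\in C^\infty(\R;[0,1])$ with $\chi(h(z))=1$, $\chi=0$ on $[\lambda r,\infty)$, and $|\chi'|\le\gamma/r$.

For each $y\in Y\setminus B$, choose $\eta_y\colon X\to[0,1]$ that vanishes near $y$ and equals one in a neighborhood of $B$. A smooth function of $\|\cdot-y\|^2$ will do, and it is $C^\infty$ if $X$ is Hilbert. If $B$ is convex, we take instead a smooth function of a functional that strictly separates $y$ from $B$. Define
\begin{equation}\label{eq:hard}
H(x):=c+\chi(h(x))\Big(\prod_{y\in Y\setminus B}\eta_y(x)\Big)(z-c).
\end{equation}
Near $B$, this map agrees with $c+\chi(h(\cdot))(z-c)$, which is $C^\infty$ and $\gamma$-Lipschitz on $X$. So $H$ is an instance with $H(z)=z$, and iii) holds. Since $H=c$ near every point of $Y$, induction over the queries gives i). Finally, $\|x^*-z\|>r$, $\|x_0-z\|\le2r$, and $\|R(x_0)\|=\|x_0-c\|\le r$. Together with \eqref{eq:R}, this gives ii).
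\end{proof}

\section{Balls in Lebesgue and Sobolev spaces}

For balls, we can quantify the lower bound, extend it to randomized methods, and compute the threshold.

\subsection{Smooth instances from finite-dimensional contractions}

\begin{assumption}[Complemented copy of $E_p^n$]\label{ass:copy}
The numbers $p\in[1,\infty)$ and $n\in\N$ are given, and there are linear maps $J\colon E_p^n\to X$ and $Q\colon X\to E_p^n$ of norm at most one with $QJ=\Id$.
\end{assumption}

In this situation, $J$ is an isometry and $\|x-Jz\|\ge|Qx-z|_p$.

\begin{lemma}[Function spaces]\label{lem:spaces}
Let $X$ be a closed subspace of $L^p(\Omega)$ or $W_0^{1,p}(\Omega)$ that contains $n$ nonzero functions $w_j$ whose supports overlap only in null sets. Then Assumption~\ref{ass:copy} holds.
\end{lemma}

\begin{proof}
Let $\partial$ be the identity or the gradient, respectively. Scale so that $\|w_j\|^p=1/n$, put $\Omega_j:=\{\partial w_j\ne0\}$, and define
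\[
Jy:=\sum_jy(j)w_j,\qquad(Qu)(j):=n\int_{\Omega_j}|\partial w_j|^{p-2}\partial w_j\cdot\partial u\,\mathrm dx.
\]
Then $J$ is isometric and $QJ=\Id$. H\"older's inequality gives $|(Qu)(j)|^p\le n\int_{\Omega_j}|\partial u|^p\,\mathrm dx$, so $\|Q\|\le1$.
\end{proof}

In $L^p(\Omega)$ and $W_0^{1,p}(\Omega)$ themselves, every $n$ is possible. In spaces of continuous piecewise linear functions on shape-regular meshes, a greedy selection of hat functions gives $n\ge c\dim X$, with $c>0$ depending only on $d$ and the shape regularity.

Let $B=B_\rho(0)$ and $\delta>0$. Fix a nonnegative mollifier $\theta$ on $\R^n$ supported in $\{|y|_p\le\delta\}$. Fix also $\eta\in C^\infty(\R^n;[0,1])$ that equals one near $\{|y|_p\le\rho\}$ and is supported in $\{|y|_p\le\rho+\delta\}$. For a $\gamma$-Lipschitz map $g\colon E_p^n\to E_p^n$, set
\begin{equation}\label{eq:lift}
H[g]:=J\circ\big(\eta\cdot(\theta*g)\big)\circ Q.
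\end{equation}

\begin{lemma}[Properties of the lifting]\label{lem:lift}
Under Assumption~\ref{ass:copy}, $H[g]$ is a smooth instance, and:
\begin{enumerate}
\item its germ at $x$ is zero if $|Qx|_p>\rho+\delta$;
\item its germ at $x$ depends only on the values of $g$ within distance $2\delta$ of $Qx$;
\item if $|z|_p\le\rho$ and $g\equiv z$ within distance $\delta$ of $z$, then $Jz$ is its fixed point in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\theta*g$ is $C^\infty$ and $\gamma$-Lipschitz, and $\eta\circ Q=1$ near $B$. So $H[g]$ is a smooth instance. The three assertions follow from the conditions on the supports of $\eta$ and $\theta$ and from $QJ=\Id$.
\end{proof}

\subsection{An exponential lower bound}

For $p\ne2$, the constant closest in $L^p$ to a random variable need not be its mean. The same fact underlies Opial's example in $L^p$ \cite{Op}. We use it to produce a random point of $B$ that, with high probability, is much closer to one fixed point outside $B$ than to any prescribed point of $B$.

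\begin{theorem}[Exponential lower bound]\label{th:exp}
Let $1\le p<\infty$ and $1/C_p<\gamma<1$. There are $\delta,\kappa>0$, depending only on $p$ and $\gamma$, with the following property. Let Assumption~\ref{ass:copy} hold with $e^{\kappa n}\ge4$, and let $B=B_1(0)$. Then there are a smooth instance $H_0$ whose residue is at least $\delta$ everywhere on $B$ and a finite family $\mathcal H$ of smooth instances with fixed points in $B_{1-\delta}(0)$ such that
\[
N+1\ge\tfrac16e^{\kappa n}
\]
holds for every randomized method with $N$ queries that does one of the following:
\begin{enumerate}
\item for each $H\in\mathcal H$, it achieves $\|R(x^*)\|<\delta$ with probability at least $2/3$;
\item for each $H\in\mathcal H\cup\{H_0\}$, it decides solvability correctly with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a scalar distribution.} By \eqref{eq:Cp} and density, there is a finitely valued $\xi$ with $\|\xi\|_p<\gamma\|\xi-\E\xi\|_p$. Then $\E\xi\ne0$, and we scale so that $\E\xi=1$. Choose $\beta\in(0,1)$ with $\|\xi\|_p<\gamma\|\xi-\beta\|_p$. For $s>0$, put
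\[
Z:=1-s(\xi-\beta),\qquad a:=1+s\beta,\qquad D(t):=\|t-Z\|_p.
\]
Then $D(a)=s\|\xi\|_p<\gamma D(1)$. The derivative of $\E|Z|^p$ at $s=0$ is $-p(1-\beta)<0$. We can thus fix $s$ with $D(0)<1$, $0\le Z\le2$, and $a\le2$. By continuity, there is a $\delta>0$ with
\begin{equation}\label{eq:delta}
1+\delta<a,\qquad D(0)\le1-2\delta,\qquad D(a)+\delta\le\gamma L,\quad\text{where }L:=D(1+\delta)-4\delta.
\end{equation}
Since $D$ is convex and $D(a)<D(1+\delta)$, we have $D(t)\ge D(1+\delta)$ for all $t\le1+\delta$.

\emph{Step 2: concentration.} Let $z\in\R^n$ have independent coordinates distributed as $Z$. For $w\in[0,2]^n$, the number $|w-z|_p^p$ is an average of $n$ independent variables with values in $[0,2^p]$. We use Hoeffding's inequality \cite[Theorem 2]{Ho} and the bound $u^p-v^p\ge(u-v)^p$ for $u\ge v\ge0$. They show that $|w-z|_p$ deviates from $(\E|w-z|_p^p)^{1/p}$ by more than $\delta$ in a given direction with probability at most $e^{-\kappa n}$, where $\kappa:=2(\delta/2)^{2p}$.

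Call $z$ \emph{good} if $|z|_p\le1-\delta$ and $|a\one-z|_p\le\gamma L$. The choices $w=0$ and $w=a\one$ and \eqref{eq:delta} show that $z$ is good with probability at least $1-2e^{-\kappa n}\ge1/2$.

Now fix $y$ with $|y|_p\le1+\delta$, and let $w$ be its coordinatewise projection onto $[0,2]$. Then $|y-z|_p\ge|w-z|_p$, and the average $t$ of the coordinates of $w$ satisfies $t\le|y|_p\le1+\delta$. By Jensen's inequality,
\[
\E|w-z|_p^p=\frac1n\sum_jD(w(j))^p\ge D(t)^p\ge D(1+\delta)^p.
\]
Consequently,
\begin{equation}\label{eq:far}
\mathbb P\big(|y-z|_p<L+3\delta\ \big|\ z\text{ good}\big)\le2e^{-\kappa n}.
\end{equation}

\emph{Step 3: the instances.} Use \eqref{eq:lift} with $\rho=1$. Let $H_0$ be the lifting of the constant map $a\one$. On $B$, it equals $aJ\one$, so its residue is at least $a-1>\delta$. For good $z$, define
\[
g_z(y):=z+\min\Big(1,\frac{(|y-z|_p-\delta)^+}{L}\Big)(a\one-z).
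\]
This map is $\gamma$-Lipschitz. It equals $z$ within distance $\delta$ of $z$, and it equals $a\one$ wherever $|y-z|_p\ge L+\delta$. Let $\mathcal H$ consist of the maps $H[g_z]$. By Lemma~\ref{lem:lift}, $H[g_z]$ has the fixed point $Jz\in B_{1-\delta}(0)$. Draw $z$ conditioned on being good. By the same lemma and \eqref{eq:far}, for each fixed $x\in X$ the germs of $H[g_z]$ and $H_0$ at $x$ differ with probability at most $2e^{-\kappa n}$.

\emph{Step 4: conclusion.} Fix the random choices of the method and run it on $H_0$. The queries and the output are at most $N+1$ points that do not depend on $z$. A union bound and averaging over the random choices yield one $H\in\mathcal H$ whose germs agree with those of $H_0$ at all these points with probability at least $1-2(N+1)e^{-\kappa n}$. On this event, the runs on $H$ and $H_0$ coincide and $\|x^*-H(x^*)\|>\delta$. Each of i) and ii) therefore forces $2(N+1)e^{-\kappa n}\ge1/3$.
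\end{proof}

\begin{remark}
The exponential order is optimal. If $\dim X=n$, then a volume comparison shows that a subset of $B\cap B_r(c)$ with mutual distances larger than $r$ has at most $3^n$ points. The proof of Lemma~\ref{lem:halve} then applies with $\lambda=1$ and $m=3^n$. For every fixed $\gamma<1$, it halves the residue with $e^{O(n)}$ queries.
\end{remark}

\subsection{The exact worst-case error for $p=1$}

Next, let $B=B_\rho(0)$ with $\rho\ge1$, and suppose that $\|\bar x\|\le1$ is known. For $\rho=1$, this only says that the instance is solvable. For $\rho>1$, the contraction estimate holds with a safety margin around the region of interest. Define
\[
F(b):=1-(1-b)\min\Big(1,\frac{\rho}{1+b}\Big),\qquad e_0:=1,\qquad e_{k+1}:=F(\gamma e_k).
\]
The function $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. Hence $\{e_k\}$ is positive and strictly decreasing.

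\begin{theorem}[Exact minimax error]\label{th:exact}
Let $B=B_\rho(0)$, $\rho\ge1$, and $N\in\N$.
\begin{enumerate}
\item In every Banach space and for every instance with a fixed point $\bar x\in B_1(0)$, the iteration
\[
x_0:=0,\qquad x_{k+1}:=\frac{\rho\,H(x_k)}{\max(\rho,\|H(x_k)\|)}
\]
satisfies $\|x_N-\bar x\|\le e_N$.
\item Let $X=L^1(\Omega)$ or $X=W_0^{1,1}(\Omega)$. For every method with $N$ queries and every $\varepsilon>0$, there is a smooth solvable instance with $\|\bar x\|=1$ and $\|x^*-\bar x\|\ge e_N-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), suppose that $\|x_k-\bar x\|\le e_k$ and put $b:=\gamma e_k$. Then $\|H(x_k)-\bar x\|\le b$ and $\|H(x_k)\|\le1+b$. So $x_{k+1}=tH(x_k)$ with $\min(1,\rho/(1+b))\le t\le1$, and
\[
\|x_{k+1}-\bar x\|\le tb+(1-t)\|\bar x\|\le1-t(1-b)\le F(b).
\]
We prove ii) with a resisting oracle, in the spirit of \cite{NY}.

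\emph{Step 1: parameters.} The numbers $1,\gamma e_0,\dots,\gamma e_{N-1}$ decrease strictly, and each is the image of its predecessor under $\gamma F$. By continuity, there are rationals $1=b_0>b_1>\dots>b_N>0$ and a $\delta>0$ with
\begin{equation}\label{eq:b}
b_{k+1}\le\gamma(F(b_k)-5\delta)\quad(0\le k<N),\qquad F(b_N)-2\delta\ge e_N-\varepsilon.
\end{equation}
Put $b_{N+1}:=0$. Choose $n>2(N+1)/\delta^2$ such that all $n(1+b_k)/2$ are integers, and take $J,Q$ from Lemma~\ref{lem:spaces}. Draw uniformly at random a chain
\[
\{1,\dots,n\}=A_0\supset A_1\supset\dots\supset A_{N+1},\qquad|A_k|=n(1+b_k)/2.
\]
Let $\Gamma\colon[0,1]\to E_1^n$ be the piecewise affine curve with nodes $\Gamma(b_k)=2\cdot\one_{A_k}$. It is $1$-Lipschitz, and its restriction to $[b_k,1]$ depends only on $A_0,\dots,A_k$. The point $z:=\Gamma(0)$ satisfies $|z|_1=1$.

\emph{Step 2: the answers.} Denote the queries by $x_0,\dots,x_{N-1}$ and the output by $x_N$, and put $y_k:=Qx_k$. Call $k$ \emph{relevant} if $|y_k|_1\le\rho+\delta$. For $k<N$, define
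\[
\phi_k(y):=b_{k+1}-\gamma(|y-y_k|_1-2\delta)^+
\]
if $k$ is relevant, and $\phi_k:=0$ otherwise. The map $g_k:=\Gamma\circ\max(0,\phi_0,\dots,\phi_k)$ is $\gamma$-Lipschitz. We answer the query $x_k$ with the germ of $H[g_k]$.

If $k$ is not relevant, then this germ is zero, as it is for every lifting. If $k$ is relevant, then $\phi_k=b_{k+1}$ within distance $2\delta$ of $y_k$, whereas $\phi_j\le b_{k+1}$ for all $j>k$. On this ball, $g_k$ therefore agrees with $g:=g_{N-1}$ and involves only the restriction of $\Gamma$ to $[b_{k+1},1]$. By Lemma~\ref{lem:lift} and induction, $x_0,\dots,x_N$ is the run of the method on $H[g]$, and each $x_k$ is a function of $A_0,\dots,A_k$.

\emph{Step 3: distance to $z$.} Condition on $A_0,\dots,A_k$, where $k\le N$, and suppose that $k$ is relevant. Write $y:=y_k$, $b:=b_k$, and $q:=1/(1+b)$. The set $A_{N+1}$ is a uniformly distributed subset of $A_k$ with $q|A_k|=n/2$ elements. With $t_j:=\min(|y(j)|,2)$, the conditional mean of $|y-z|_1$ is at least
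\begin{align*}
\frac1n\sum_{j\in A_k}\big(q(2-t_j)+(1-q)t_j\big)
&=1-\frac{1-b}{1+b}\cdot\frac1n\sum_{j\in A_k}t_j\\
&\ge1-\frac{1-b}{1+b}\min(1+b,\rho+\delta)\ge F(b)-\delta.
\end{align*}
Moreover,
\[
|y-z|_1=|y|_1+\frac1n\sum_{j\in A_{N+1}}\big(|y(j)-2|-|y(j)|\big).
\]
The sum consists of $n/2$ numbers in $[-2,2]$ sampled without replacement. Such samples have nonpositive covariances, so the conditional variance of $|y-z|_1$ is at most $2/n$. By Chebyshev's inequality, the estimate
\begin{equation}\label{eq:dist}
|y_k-z|_1\ge F(b_k)-2\delta\qquad\text{for all relevant }k\le N
\end{equation}
fails with probability at most $2(N+1)/(n\delta^2)<1$. Fix a chain for which it holds.

\emph{Step 4: conclusion.} If $|y-z|_1\le\delta$, then \eqref{eq:b} and \eqref{eq:dist} give $\phi_k(y)\le0$ for all $k<N$, so $g(y)=z$. Hence $\bar x=Jz$ is the fixed point of $H[g]$ in $B$. Since $x_N\in B$, the index $N$ is relevant, and $\|x_N-\bar x\|\ge|y_N-z|_1\ge e_N-\varepsilon$.
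\end{proof}

\begin{corollary}[Rates and critical radius]\label{cor:rates}
For $\rho=1$, it holds
\[
\frac1{e_N}=(2\gamma)^{-N}+\frac12\sum_{j=0}^{N-1}(2\gamma)^{-j}.
\]
For $\gamma>1/2$ and $\rho\ge1$, one has $e_N\to0$ if and only if $\rho>(\sqrt2-\sqrt{1-\gamma})^2/\gamma$.
\end{corollary}

\begin{proof}
For $\rho=1$, we have $F(b)=2b/(1+b)$ and thus $1/e_{k+1}=1/(2\gamma e_k)+1/2$. In general, monotonicity and continuity of $F$ show that $e_N\not\to0$ if and only if $b\le\gamma F(b)$ for some $b\in(0,1)$. With $s:=1-b$, this inequality is equivalent to
\[
\rho\le\frac{(1+b)(1-b/\gamma)}{1-b}=\frac1\gamma\Big(3-\gamma-s-\frac{2(1-\gamma)}s\Big).
\]
For $\gamma>1/2$, the right-hand side is maximal at $s=\sqrt{2(1-\gamma)}\in(0,1)$, where it takes the stated value.
\end{proof}

\subsection{The value of the threshold}

The matching upper bound for $p>1$ rests on an estimate for metric projections. Without its last term, this estimate is classical; cf.\ \cite{Fr,Sm}. We need that term at the threshold.

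\begin{lemma}[Metric projections]\label{lem:proj}
Let $X=L^p(\Omega)$ or $X=W_0^{1,p}(\Omega)$ with $1<p<\infty$, and let $B$ be convex. For $y\notin B$, put $v:=(y-P_By)/\|y-P_By\|$, and let $v^*$ be the functional of norm one with $v^*(v)=1$. Then every $z\in B$ satisfies $v^*(P_By-z)\ge0$ and
\[
\|P_By-z\|\le C_p\|y-z\|-(C_p-1)\,v^*(P_By-z).
\]
\end{lemma}

\begin{proof}
A multiple of $u\mapsto\nabla u(x)\cdot\omega$ embeds $W_0^{1,p}(\Omega)$ isometrically into $L^p(\Omega\times\mathbb S^{d-1})$. We may thus regard $X$ as a closed subspace of some $L^p(\mu)$. In particular, $X$ is uniformly convex and smooth, $P_B$ is well defined, and $v^*(w)=\int|v|^{p-2}vw\,\mathrm d\mu$. For the probability measure $|v|^p\mathrm d\mu$ on $\{v\ne0\}$, the variable $\xi=w/v$ has mean $v^*(w)$. Since $C_p\ge1$, \eqref{eq:Cp} yields
\[
\|w-v^*(w)v\|\le C_p\|w\|\qquad\forall w\in X.
\]
The inequality $v^*(P_By-z)\ge0$ is the optimality condition for $P_By$. Put $w:=y-z$, $t:=\|y-P_By\|$, and $s:=v^*(w)=t+v^*(P_By-z)$. Then $0<t\le s\le\|w\|$ and
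\[
P_By-z=\Big(1-\frac ts\Big)w+\frac ts(w-sv).
\]
Hence $\|P_By-z\|\le C_p\|w\|-(C_p-1)(s-t)\|w\|/s\le C_p\|w\|-(C_p-1)(s-t)$.
\end{proof}

\begin{theorem}[Threshold in $L^p$ and $W_0^{1,p}$]\label{th:Lp}
Let $X=L^p(\Omega)$ or $X=W_0^{1,p}(\Omega)$ with $1\le p<\infty$.
\begin{enumerate}
\item Every nonempty closed convex $B\subset X$ satisfies $\Lambda(B)\le C_p$. Equality holds for balls of positive radius.
\item Let $B=B_1(0)$. Then $\gamma\le1/C_p$ holds if and only if, for every $\varepsilon>0$, there are $N\in\N$ and a method with $N$ queries that achieves $\|x^*-\bar x\|\le\varepsilon$ on all solvable instances.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=1$, the bound $\Lambda(B)\le C_p$ is contained in Lemma~\ref{lem:Lambda}. For $p>1$, Lemma~\ref{lem:proj} gives $B\cap B_r(c)\subset B_{C_pr}(P_Bc)$.

Now let $B=B_1(0)$. Solvable instances satisfy $\|R(0)\|\le2$. If $\gamma\Lambda(B)<1$, then repeated use of Lemma~\ref{lem:halve} therefore provides the methods in ii). If $\gamma C_p>1$, then Theorem~\ref{th:exp} with $n\to\infty$ and \eqref{eq:R} show that no such method exists for $\varepsilon=\delta/2$. So no $\gamma\in(0,1)$ satisfies both conditions, which proves $\Lambda(B)=C_p$. Other balls follow by translation and scaling.

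It remains to treat $\gamma=1/C_p<1$. For $p=1$, Theorem~\ref{th:exact} and Corollary~\ref{cor:rates} give the error bound $2/(N+2)$. For $p>1$, consider $x_0:=0$, $x_{k+1}:=P_B(H(x_k))$, and $d_k:=\|x_k-\bar x\|$. By Lemma~\ref{lem:proj}, $d_{k+1}\le d_k\le1$. By uniform convexity, there is a $\sigma>0$ such that $\|v+z\|\le2-\sigma$ whenever $v,z\in B$ and $\|v-z\|\ge\varepsilon$.

Suppose that $d_{k+1}\ge\varepsilon$. If $H(x_k)\in B$, then $d_k-d_{k+1}\ge(1-\gamma)\varepsilon$. Otherwise, the vector $v$ in Lemma~\ref{lem:proj} for $y=H(x_k)$ equals $x_{k+1}$, and $v^*(v-\bar x)=2-v^*(v+\bar x)\ge\sigma$. Thus $d_k-d_{k+1}\ge(C_p-1)\sigma$. The number of steps with $d_{k+1}\ge\varepsilon$ is therefore bounded independently of $H$.
\end{proof}

For convex $B$, $p>1$, and $\gamma C_p<1$, the covers in Lemma~\ref{lem:halve} can be taken to consist of one ball. The step $T_H$ in Algorithm~\ref{alg} is then a fixed power of $P_B\circ H$.

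\section{Elliptic obstacle-type QVIs}

We finally show that the composite structure $H=S\circ\Phi$ of \eqref{eq:Q} does not remove the obstruction. Call $\Phi$ \emph{regular} if it is a $C^\infty$-map from $H_0^1(\Omega)$ into a finite-dimensional subspace of $C_c^\infty(\Omega)$. Such maps satisfy the Newton differentiability and local Lipschitz conditions in \cite[Theorem 3.7]{ACHP}.

\begin{theorem}[Lower bounds for \eqref{eq:Q}]\label{th:QVI}~
\begin{enumerate}
\item Let $B$ be the unit ball of $X=W_0^{1,p}(\Omega)$, $1\le p<\infty$, and let $1/C_p<\gamma<1$. For every $n$ with $e^{\kappa n}\ge4$, the instances in Theorem~\ref{th:exp} can be chosen as $S\circ\Phi$, where each $\Phi$ is regular and also defined on $X$. They share the load $f\equiv Cn^{1/d}$, with $C$ depending only on $\Omega$ and $p$.
\item Let $X=H_0^1(\Omega)$, $B=\{u\mid1\le\|u\|\le2\}$, and $1/\sqrt2<\gamma<1$. For every $N$, the instances in Theorem~\ref{th:lower} can be chosen as $S\circ\Phi$ with regular $\Phi$ and a constant load $f$ that depends only on $\Omega$ and $N$.
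\end{enumerate}
Both lower bounds also hold for methods that query $\Phi$ and have unlimited access to $S$.
\end{theorem}

\begin{proof}
If $\phi\in C_c^\infty(\Omega)$ and $-\Delta\phi\le f$, then $\langle-\Delta\phi-f,v-\phi\rangle\ge0$ for all $v\le\phi$, so $S(\phi)=\phi$. It thus suffices to find a common constant $f$ such that all values of the hard instances $H$ are functions of this kind. With $\Phi:=H$, we then have $S\circ\Phi=\Phi=H$, and $S$ carries no information about the instance.

For i), choose $n$ disjoint cubes in $\Omega$ with a common side length $h$ comparable to $n^{-1/d}$. In Lemma~\ref{lem:spaces}, use translates $w_j$ of $\alpha h\,w(\cdot/h)$ supported in these cubes, where $0\ne w\in C_c^\infty((0,1)^d)$ is fixed. The normalization $\|w_j\|^p=1/n$ keeps $\alpha$ bounded. Hence $\|\Delta w_j\|_{L^\infty(\Omega)}\le\frac12Cn^{1/d}$ for a suitable $C$. The weights in the definition of $Q$ are bounded, so $Q$ is also continuous on $H_0^1(\Omega)$ and the maps \eqref{eq:lift} are regular. All instances in the proof of Theorem~\ref{th:exp} take values in $J([0,2]^n)$. Their Laplacians are therefore bounded by $Cn^{1/d}$.

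For ii), fix a subspace $V\subset C_c^\infty(\Omega)$ of dimension $N+3$. In the proof of Theorem~\ref{th:lower}, we may take $c=0$ and $r=1$, and choose for $z$ a unit vector of $V$ orthogonal to $Y$. The map \eqref{eq:hard} is then regular and takes values in the unit ball of $V$. On this ball, the Laplacians are uniformly bounded.
\end{proof}

\begin{remark}
In these examples, the constraint is active everywhere and the difficulty lies in $\Phi$. The loads and the higher Sobolev norms of the obstacles are not bounded uniformly in $n$ or $N$. The examples exclude an iteration bound that, like the one in \cite{ACHP}, depends only on the contraction factor and the required reduction of the residue. They do not exclude bounds that also use quantitative compactness of $\Phi$, as is available for the thermoforming problem.
\end{remark}

\end{document}
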